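# Minimax and Adaptive Estimation of the Absolute Inner Product under Unknown Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $T$-score $\sum_{i=1}^n|\theta_i\mu_i|$, introduced by Ma, Cai and Li for combining GWAS and eQTL summary statistics, measures the signal shared by two Gaussian mean vectors whose supports have at most $s$ points in common. Its minimax rate was known for part of the range of sparsity and signal strength, mostly for uncorrelated coordinates, and different regimes required different estimators. We determine the minimax risk up to absolute constants for every $n$ and $s$, every bound $L$ on the means, and every bound $r$ on the Frobenius distance from the unknown correlation matrices to the identity. We also determine the optimal adaptive rate when $s$ and $L\ge1$ are both unknown, and attain it with a single estimator. Adaptation is free except near the phase boundary $s\asymp\sqrt n+r$. On that boundary it can cost a factor $\log\log n$ for uncorrelated coordinates, and a factor $\log n$ under correlation too weak to change the minimax rate.

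## 1 Introduction

### 1.1 Shared signals in summary statistics

A genome-wide association study (GWAS) and an expression quantitative trait loci (eQTL) study of the same $n$ variants produce two vectors of $z$-scores. We model them as independent vectors $x\sim N(\theta,\Sigma_1)$ and $y\sim N(\mu,\Sigma_2)$, where $\Sigma_1$ and $\Sigma_2$ are correlation matrices, possibly singular. To rank genes by their genetic overlap with a disease, Ma, Cai and Li (2022) proposed estimating
$$T=T(\theta,\mu)=\sum_{i=1}^n|\theta_i\mu_i|.$$
The structural assumption is that the overlap $S=\{i:\theta_i\mu_i\ne0\}$ is small. Each of $\theta$ and $\mu$ may be dense. In applications the size of $S$ and the magnitude of the means are unknown, and the coordinates are correlated through linkage disequilibrium (LD).

### 1.2 Justification of the Frobenius constraint

For integers $1\le s\le n$ and reals $L>0$, $0\le r\le n$, let
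$$D(s,L,r)=\Big\{(\theta,\mu,\Sigma_1,\Sigma_2):\ |S|\le s,\ \ \|\theta\|_\infty\vee\|\mu\|_\infty\le L,\ \ \max_{k=1,2}\|\Sigma_k-I\|_F\le r\Big\}.$$
When $\Sigma$ is the LD matrix, $\sum_j\Sigma_{ij}^2$ is the LD score of variant $i$ (Bulik-Sullivan et al., 2015). The last constraint thus says that the average LD score is at most $1+r^2/n$. It imposes no banding or block structure. The two parameter spaces of Ma et al. are the endpoints of this family: $r=0$ gives their $D^\infty(s,L)$, and $r=n$ gives their $D_0^\infty(s,L)$.

### 1.3 Related works

Write the minimax mean squared error as $s^2L^2$ times a rate factor, and let $s\asymp n^\beta$. For $r=0$, Ma et al. showed that the factor is $\min\{L^2,\log n\}$ if $\beta<1/2$, and $1/\log n$ if $\beta>1/2$ and $L\gtrsim\sqrt{\log n}$. Their supplement treats $\beta=1/2$. For $r=n$ they obtained the rate when $\beta<1/2$ and $L\lesssim\sqrt n$. They point out that their estimators are not optimal on both sides of $\beta=1/2$ at once.

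The closest other results concern a single mean vector. Building on Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) treated $\|\theta\|_1$ for bounded and for unbounded means. Collier, Comminges and Tsybakov (2020) found its nonasymptotic rate for every known sparsity, with independent noise and unbounded means. Collier, Comminges, Tsybakov and Verzelen (2018) found the price of unknown sparsity for $\sum_i\theta_i$, and we use their formulation of adaptive optimality. Wang, Yang and Tsybakov (2024) showed that $\|\Sigma\|_F^2$ acts as the effective dimension for estimating $\|\theta\|_2$ in correlated noise. The same quantity governs the minimax rate here, but it does not determine the adaptive rate by its order alone.

### 1.4 Main contributions

Theorems 1 and 2 give the minimax rate for all $(n,s,L,r)$. The table shows the rate factor in three cases that were open.

| Setting, $s\asymp n^\beta$ with $1/2<\beta<1$ | Bounds from Ma et al. | Rate factor |
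|---|---|---|
| $r=0$, $L=1$ | $\log^{-2}n$ to $\log^{-1}n$ | $(\log\log n/\log n)^2$ |
| $r=n^\gamma$ with $\gamma<\beta$, $\sqrt{\log n}\le L\le\sqrt n$ | $\log^{-1}n$ to $\log n$ | $\log^{-1}n$ |
| $r=n$, $\sqrt{\log n}\le L\le\sqrt n$ | $\log^{-1}n$ to $\log n$ | $\log n$ |

Theorems 3 and 4 give the optimal adaptive rate for unknown $s$ and unknown $L\ge1$, again without any calibration of $s$. In particular, for $r=0$ a single estimator is minimax rate-optimal for all $\beta\ne1/2$ and all $L\ge1$, and no estimator can also cover $\beta=1/2$. Proposition 1 shows that the remaining input $r$ cannot be dropped.

## 2 Minimax and Adaptive Estimation of the $T$-score

### 2.1 Minimax lower bounds

The letters $c,C$ and the constants implicit in $\lesssim$ and $\asymp$ are positive and absolute. We write $Z$ for a standard normal variable, $\phi$ for its density, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random variable $X$. The maximum risk is
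$$\mathcal R(\hat T;s,L,r)=\sup_{D(s,L,r)}\mathbb E(\hat T-T)^2 .$$
Ma et al. divide this quantity by $n^2$. For $\sigma\ge1$ and $M>0$, put
$$\varepsilon(\sigma,M)=\min\Big\{M,\ \frac M{\sigma^2}\log\Big(1+\frac\sigma M\Big)\Big\},\qquad \varepsilon(\sigma,\infty)=\frac1\sigma .$$
This function is nondecreasing in $M$, changes by a bounded factor when $\sigma$ or $M$ does, and satisfies
$$\frac{(M\wedge1)\log2}{\sigma^2}\le\varepsilon(\sigma,M)\le\frac1\sigma,\qquad \varepsilon(\sigma,M)\asymp\frac1\sigma\quad\text{for }M\ge\sigma. \tag{1}$$
With $\nu=\sqrt n+r$ and $\ell=\log(es/\nu)$, define the rate function
$$\psi=\psi(s,L,r)=\begin{cases}\min\{L^2,\ \log(e\nu/s)\},& s\le\nu,\\[2pt] \varepsilon(\sqrt\ell,L)^2,& s>\nu.\end{cases}$$

**Theorem 1.** *For all $1\le s\le n$, $L>0$ and $0\le r\le n$,*
$$\inf_{\hat T}\mathcal R(\hat T;s,L,r)\gtrsim s^2L^2\psi(s,L,r).$$

### 2.2 Optimal estimators via band-limited approximation

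Fix a smooth, even, convex function $b$ with $b=0$ on $[-1,1]$ and $b'=1$ on $[2,\infty)$. For $\tau\ge1$ let
$$b_\tau(x)=\tau b(x/\tau)-\mathbb E\,\tau b(Z/\tau),\qquad d_0(u)=|u|-\mathbb E\,b_2(u+Z).$$
Thus $b_\tau$ is a smoothed soft threshold, centered under the null as in Collier et al. (2020). The bounded function $d_0$ contains the singularity of $|u|$.

Let $\mathcal B_\sigma$ be the set of even entire functions of exponential type at most $\sigma$ that are real and bounded on $\mathbb R$ and vanish at $0$. For $g\in\mathcal B_\sigma$, set $g^\sharp=\sum_{k\ge0}(-1/2)^kg^{(2k)}/k!$. Bernstein's inequality $\|g^{(k)}\|_\infty\le\sigma^k\|g\|_\infty$ (Boas, 1954) and termwise integration of the Taylor series give
$$\mathbb E\,g^\sharp(u+Z)=g(u),\qquad \|(g^\sharp)^{(k)}\|_\infty\le\sigma^ke^{\sigma^2/2}\|g\|_\infty. \tag{2}$$
Unbiased estimation of trigonometric approximants goes back to Lepski et al. (1999); see also Carpentier and Verzelen (2019). We need approximants that exploit a bound on the means, together with a function $q$ that detects violations of that bound.

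**Lemma 1.** *Let $\sigma\ge1$ and $M\in[e^{-\sigma^2},\sigma]\cup\{\infty\}$. There are $g=g_{\sigma,M}$ and $q=q_{\sigma,M}$ in $\mathcal B_\sigma$, bounded by $e^{C\sigma^2}$ on $\mathbb R$, such that:*

1. *$|g-d_0|\lesssim\varepsilon(\sigma,M)$ on $[-4M,4M]$;*
2. *$q\ge0$ on $\mathbb R$, and $q\ge1$ outside $[-4M,4M]$;*
3. *if $M\ge1$, then $q\le\varepsilon(\sigma,M)^2$ on $[-M,M]$.*

For known $(s,L,r)$ we use
$$\widehat T=\sum_{i=1}^na(x_i)\,a(y_i),$$
where $a$ is chosen as follows.

- If $s\le\nu$, let $\tau^2=4\log(e\nu/s)$. Take $a=b_\tau$ if $L>\tau$, and $a=0$ otherwise.
- If $s>\nu$, let $\sigma^2=1\vee c_0\ell$ for a small absolute constant $c_0$. Take $a=0$ if $L<e^{-\sigma^2}$. Otherwise take $a=g_{\sigma,M}^\sharp+b_2$, with $M=L$ if $L\le\sigma$ and $M=\infty$ if $L>\sigma$.

### 2.3 Minimax optimality

**Theorem 2.** *For all $1\le s\le n$, $L>0$ and $0\le r\le n$, we have $\mathcal R(\widehat T;s,L,r)\lesssim s^2L^2\psi$. Consequently,*
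$$\inf_{\hat T}\mathcal R(\hat T;s,L,r)\asymp s^2L^2\psi(s,L,r).$$

Correlation therefore moves the phase boundary from $\sqrt n$ to $\sqrt n+r$. A bounded average LD score does not change the rate. Under unrestricted correlation the factor is $\min\{L^2,\log(en/s)\}$ for every $s$.

### 2.4 Adaptation to sparsity and signal strength

Put $t=\log(en)$. For $j\ge1$ let $a_j=b_{2^j}-b_{2^{j+1}}$ and $d_j(u)=\mathbb E\,a_j(u+Z)$. The functions $d_0,d_1,\dots$ are nonnegative and sum to $|u|$ (Lemma 3), so
$$T=\sum_{j,k\ge0}T_{jk},\qquad T_{jk}=\sum_{i=1}^nd_j(\theta_i)d_k(\mu_i).$$
We estimate each block separately. Step 1 thresholds unbiased estimates of blocks, as Cai and Low (2006) do for a quadratic functional. Step 2 is a variant of the method of Lepski (1990) in the interval form of Goldenshluger and Nemirovski (1997). Below, $C_1$ and $C_2$ are large absolute constants.

**Step 1: smooth blocks.** For $j,k\ge1$ let $W_{jk}=\sum_ia_j(x_i)a_k(y_i)$ and
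$$\widetilde T_{jk}=\operatorname{sign}(W_{jk})\,(|W_{jk}|-w_{jk})_+ .$$
For $j\le k$ the thresholds are
$$w_{jk}=w_{kj}=C_12^{k-j}\omega_j,\qquad \omega_j=\begin{cases}\sqrt t\,\nu\, e^{-4^j/128}+t(1+r),&4^j\le128t,\\ 1,&4^j>128t.\end{cases}$$

**Step 2: singular blocks.** Fix $k\ge0$. Let $\alpha=(\sigma,M)$ range over $\sigma\in\{1,\dots,\lceil\sqrt t\rceil\}$ and $M\in\{1,\dots,\sigma\}\cup\{\infty\}$. Write $\varepsilon_\alpha=\varepsilon(\sigma,M)$ and take $g,q$ from Lemma 1. With $m(u)=1-u^{-1}\sin u$ and $f=g^2+175m$, define
$$\begin{aligned}
G_\alpha(u,v)&=g(u)d_k(v),& Q_\alpha(u,v)&=q(u)\{6+g(u)^2\}d_k(v),&& k\ge1,\\
G_\alpha(u,v)&=g(u)g(v),& Q_\alpha(u,v)&=\varepsilon_\alpha^{-1}\{q(u)+q(v)\}f(u)f(v),&& k=0.
\end{aligned}$$
Each of these is a sum of at most two products $h_1(u)h_2(v)$, where each factor lies in $\mathcal B_{3\sigma}$ or equals $d_k$ with $k\ge1$. Replace each factor $h\in\mathcal B_{3\sigma}$ by $h^\sharp$ and $d_k$ by $a_k$, evaluate at $(x_i,y_i)$, and sum over $i$. This gives unbiased estimators $\widehat G_\alpha$ and $\widehat Q_\alpha$ of $\sum_iG_\alpha(\theta_i,\mu_i)$ and $\sum_iQ_\alpha(\theta_i,\mu_i)$.

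Let $J_\alpha$ be the closed interval with center $\widehat G_\alpha$ and half-length $|\widehat Q_\alpha|+e^{C_2\sigma^2}2^k\nu$. Start at $0$ and project successively onto the intervals $J_\alpha$, in order of nonincreasing $\varepsilon_\alpha$. Call the result $\check T_k$.

**Step 3: screening.** With $k'=k\vee1$, set
$$\widetilde T_{0k}=\check T_k\,\mathbf 1\{W_{1k'}>2w_{1k'}\}.$$
For $k\ge1$, define $\widetilde T_{k0}$ by exchanging $x$ and $y$.

The adaptive estimator is $\widetilde T=\sum_{j,k\ge0}\widetilde T_{jk}$. It depends only on the data and $r$, and only finitely many terms are nonzero. Its rate is
$$\psi^*=\psi+\min\{L^2,\lambda\},\qquad \lambda=\log\Big(1+\frac{\sqrt{nt}}s\Big)+t\min\Big\{1,\frac rs\Big\}.$$

**Theorem 3.** *For $0\le r\le n$, simultaneously for all $1\le s\le n$ and $L\ge1$,*
$$\mathcal R(\widetilde T;s,L,r)\lesssim s^2L^2\psi^*(s,L,r).$$

**Theorem 4.** *Let $L\ge1$ and $0\le r\le n$. If an estimator satisfies $\mathcal R(\hat T;1,L,r)\le L^2n^{1/4}$, then for every $1\le s\le n$,*
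$$\mathcal R(\hat T;s,L,r)\gtrsim s^2L^2\psi^*(s,L,r).$$

Theorem 3 gives $\mathcal R(\widetilde T;1,L,r)\lesssim L^2t$. An estimator that improves on the bound of Theorem 3 by a large factor at even one pair $(s,L)$ must therefore lose a factor of order at least $n^{1/4}/t$ at $(1,L)$. In this sense $\psi^*$ is the optimal adaptive rate.

### 2.5 Linkage disequilibrium and the price of adaptation

If $s\asymp n^\beta$ and $\nu\asymp n^\gamma$ with fixed $\beta\ne\gamma$, then $\psi^*$ and $\psi$ have the same order for all $L\ge1$. Near the boundary they differ. Suppose that $L\ge\sqrt{\log n}$ and $s\asymp\sqrt n$. Then $\psi\asymp1$ for both $r=0$ and $r=\sqrt n$, whereas
$$\psi^*\asymp\log\log n\quad(r=0),\qquad\qquad\psi^*\asymp\log n\quad(r=\sqrt n).$$
An average LD score of $2$ thus has no effect on the minimax rate but a large effect on the adaptive rate. Moreover, no estimator satisfies the conclusion of Theorem 3 for both values of $r$.

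**Proposition 1.** *Let $s_n=\lfloor\sqrt n\,t^{3/4}\rfloor$, so that $\psi^*(s_n,1,0)\to0$. If $\mathcal R(\hat T;s_n,1,0)=o(s_n^2)$, then $\mathcal R(\hat T;1,1,\sqrt n)\ge n^{3/4}$ for all large $n$.*

## 3 Discussion

All our lower bounds are proved with $\mu=(L,\dots,L)$, and $y$ can be simulated in that submodel. For known $L$, Theorems 1–4 therefore also give the minimax and sparsity-adaptive rates for the $\ell_1$ norm of one bounded sparse vector in correlated noise. These are $s^2\psi$ and $s^2\psi^*$.

The rates are worst-case rates over a Frobenius ball, and a particular known correlation matrix may permit faster estimation. We have not optimized $c_0,C_1,C_2$ or studied the estimators numerically. Overlapping cohorts, which make $x$ and $y$ dependent, are not covered.

---

# Supplement

## S1 Proofs of the Lower Bounds

In this section $\mu=(L,\dots,L)$ and $\Sigma_2=I$. Then $T=L\|\theta\|_1$, the law of $y$ is fixed, and every $s$-sparse $\theta$ with $\|\theta\|_\infty\le L$ is admissible.

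Suppose that $T=0$ under $P_0$, and that $P_1$ is a mixture over parameters with $T=\Delta$. Let $H=\int(dP_1)^2/dP_0$. Applying the Cauchy–Schwarz inequality to $\Delta\le\mathbb E_1|\hat T-\Delta|+\mathbb E_1|\hat T|$ gives a form of the inequality of Brown and Low (1996):
$$\Delta\le\{\mathbb E_1(\hat T-\Delta)^2\}^{1/2}+\{H\,\mathbb E_0\hat T^2\}^{1/2}. \tag{3}$$

As in Baraud (2002), take $\Sigma_1=I$, let $P_0$ correspond to $\theta=0$, and let $P_1$ correspond to a uniformly random support of size $s$ with independent symmetric entries $\pm\delta$. Then $\Delta=sL\delta$ and $H=\mathbb E(\cosh\delta^2)^X$, where $X$ is the overlap of two independent supports. The hypergeometric variable $X$ is dominated by $\mathrm{Bin}(s,s/n)$ in convex order (Hoeffding, 1963). Hence
$$H\le\Big\{1+\frac sn(\cosh\delta^2-1)\Big\}^s\le\exp\Big\{\frac{s^2}{2n}(e^{\delta^2}-1)^2\Big\}. \tag{4}$$

### S1.1 Proof of Theorem 1

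For fixed $L$, write $\psi=\Psi(z)$ with $z=s/\nu$. Note that $\Psi(z)\asymp\Psi(z')$ whenever $z\asymp z'$. Let $z_0$ be a large absolute constant.

**Case I: $r=0$ and $z\le z_0$.** Take $\delta^2=\min\{L^2,\log(1+1/z)\}\gtrsim\Psi(z)$. Then $H\le e^{1/2}$ by (4), and (3) gives the claim.

**Case II: $r=0$ and $z>z_0$.** We use moment matching as in Cai and Low (2011) and Collier et al. (2020). Let $M=L\wedge\sqrt\ell$ and $v=e\ell/M^2\ge e$. Let $K$ be the smallest even integer with $K\ge8\ell/\log v$. By Lemma 1 of Cai and Low (2011), there are probability measures $\gamma_0,\gamma_1$ on $[-M,M]$ with equal moments up to order $K$ and
$$\int|u|\,d\gamma_1-\int|u|\,d\gamma_0\gtrsim M/K.$$
Under prior $j\in\{0,1\}$, let the $\theta_i$ be i.i.d., drawn from $\gamma_j$ with probability $\pi_0=s/(2n)$ and equal to $0$ otherwise. The marginal densities $f_0,f_1$ of $x_i$ are at least $\phi/2$. Expanding $\phi(x-u)/\phi(x)$ in Hermite polynomials gives
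$$n\chi^2(f_1,f_0)\le2n\pi_0^2\sum_{k>K}\frac{4M^{2k}}{k!}\le2z^2\sum_{k>K}\Big(\frac{eM^2}K\Big)^k.$$
Since $\log v\le\sqrt v$, we have $K/(eM^2)\ge8v/(e^2\log v)\ge\sqrt v$. The right side is therefore at most $4z^2v^{-K/2}\le4z^2e^{-4\ell}\le z^{-2}$. For large $z_0$, the two laws of the data are within total variation distance $0.1$.

The prior means of $T$ differ by some $\Delta\gtrsim sLM/K$, and the prior variances are at most $sL^2M^2$. Also $K\le10\log(es)$ and $s\ge z_0$. By Chebyshev's inequality, for large $z_0$ each prior gives probability at least $0.9$ to the event that $\theta$ is $s$-sparse and $T$ is within $\Delta/4$ of its prior mean.

The test that compares $\hat T$ with the midpoint of the two means errs with probability at least $0.45$ under one of the priors. Under that prior, with probability at least $0.35$, the parameter is admissible and $|\hat T-T|\ge\Delta/4$. The maximum risk is thus $\gtrsim\Delta^2$. It remains to note that
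$$M/K\asymp\min\{M,M\ell^{-1}\log v\}\asymp\varepsilon(\sqrt\ell,M)\asymp\varepsilon(\sqrt\ell,L).$$

**Case III: $r>0$.** We duplicate coordinates. Let $h=\min\{s,1+\lfloor r^2/n\rfloor\}$, $n'=\lfloor n/h\rfloor$ and $s'=\lfloor s/h\rfloor$. Let $\Sigma_1$ have $n'$ diagonal all-ones blocks of size $h$, and be the identity on the remaining coordinates. Then $\|\Sigma_1-I\|_F^2\le n(h-1)\le r^2$.

Restrict $\theta$ to be constant on blocks, nonzero on at most $s'$ blocks, and zero off the blocks. This is the uncorrelated problem with parameters $(n',s')$, with the functional multiplied by $h$. Cases I and II give the lower bound
$$c\,(hs')^2L^2\,\Psi(s'/\sqrt{n'})\asymp s^2L^2\,\Psi(s/\sqrt{nh}).$$
If $h=1+\lfloor r^2/n\rfloor$, then $\sqrt{nh}\asymp\nu$ and we are done. Otherwise $h=s\le r^2/n$, so $s\le\nu\le2n$. In that case $\Psi(\sqrt{s/n})\asymp\min\{L^2,\log(en/s)\}\gtrsim\psi$. ∎

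### S1.2 Proof of Theorem 4

By Theorem 1, it suffices to prove the bound with $\min\{L^2,\lambda\}$ in place of $\psi^*$. We always have $\lambda\lesssim t$. If $s\le n^{1/4}$ or $n$ is bounded, then $\psi\gtrsim\min\{L^2,t\}$ and nothing remains to prove. Assume that $s>n^{1/4}$ and $n$ is large, and denote the two summands of $\lambda$ by $\lambda_1$ and $\lambda_2$.

First take the prior in (4) with $\delta_1^2=\min\{L^2,\lambda_1/4\}$. Then $e^{\delta_1^2}-1\le\sqrt{nt}/(4s)$, so $H\le e^{t/32}$.

Next, if $r>0$, let $\rho=\min\{1,r/s\}$. Let $\Sigma_1$ have correlation $\rho$ between any two of the first $s$ coordinates, and no other correlations. Then $\|\Sigma_1-I\|_F\le r$. Compare $\theta=0$ with the vector equal to $\delta_2$ on these coordinates and zero elsewhere, where $\delta_2^2=\min\{L^2,\lambda_2/32\}$. This is an eigenvector of $\Sigma_1$ with eigenvalue $1+(s-1)\rho\ge s\rho$. Hence $H\le e^{\delta_2^2/\rho}\le e^{t/32}$.

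Use the construction with the larger value $\delta=\delta_1\vee\delta_2$. Then $\delta^2\asymp\min\{L^2,\lambda\}$ and $s\delta\gtrsim\min\{s,\sqrt s\,n^{1/4}\}\ge n^{1/4}$. The null parameter belongs to $D(1,L,r)$, so (3) gives, for large $n$,
$$\mathcal R(\hat T;s,L,r)^{1/2}\ge sL\delta-e^{t/64}Ln^{1/8}\ge sL\delta/2.\qquad∎$$

### S1.3 Proof of Proposition 1

Let $s=s_n$, $\rho=1/t$ and $\pi_0=s/(2n)$. Let the random set $\mathcal I$ contain each index independently with probability $\pi_0$, so that $\mathbb P(s/4\le|\mathcal I|\le s)\to1$. With independent standard normal $Z_0,\dots,Z_n$, put
$$x_i=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i\quad(i\in\mathcal I),\qquad x_i=Z_i\quad(i\notin\mathcal I).$$
Given $\mathcal I$ with $|\mathcal I|\le s$, this is the model with $\theta=0$ and $\|\Sigma_1-I\|_F\le s\rho\le\sqrt n$.

Now condition only on $\sqrt\rho\,Z_0=\delta\in[1/2,1]$. The $x_i$ are then i.i.d. with law $(1-\pi_0)N(0,1)+\pi_0N(\delta,1-\rho)$. Compare this with $(1-\pi_0)N(0,1)+\pi_0N(\delta,1)$, the marginal law in the uncorrelated model with $\theta=\delta\mathbf 1_{\mathcal I}$. The derivative of the $N(\delta,v)$ density in $v\in[1/2,1]$ is bounded in $L^2(dx/\phi)$, so the $\chi^2$ divergence per coordinate is $\lesssim\pi_0^2\rho^2$. Since $n\pi_0^2\rho^2\le t^{-1/2}$, the total variation distance between the product laws tends to zero, uniformly in $\delta$.

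In the uncorrelated model, the hypothesis implies $\mathbb P(\hat T\ge s/16)\to1$ uniformly in $\delta$. In the correlated model it follows that
$$\mathbb P(\hat T\ge s/16,\ |\mathcal I|\le s)\ge(1-o(1))\,\mathbb P(\sqrt t/2\le Z_0\le\sqrt t)=n^{-1/8-o(1)}.$$
There $T=0$, so $\mathcal R(\hat T;1,1,\sqrt n)\ge s^2n^{-1/8-o(1)}\ge n^{3/4}$ for large $n$. ∎

## S2 Proofs of the Risk Upper Bounds

Fix a parameter in $D(s,L,r)$. The correlations enter only through the next lemma.

**Lemma 2.** *Let $F\in C^2(\mathbb R^2)$ have a gradient of at most polynomial growth, and let $G(u,v)=\mathbb EF(u+Z,v+Z')$, where $Z'$ is an independent copy of $Z$. For $\mathcal I\subset\{1,\dots,n\}$ put $W=\sum_{i\in\mathcal I}F(x_i,y_i)$ and*
$$A^2=\sum_{i\in\mathcal I}|\nabla G(\theta_i,\mu_i)|^2,\qquad V^2=\max_{i\in\mathcal I}\mathbb E|\nabla F(x_i,y_i)|^2,\qquad B=\sup\|\nabla^2F\|_{\rm op}.$$
*Then, for $p\ge2$,*
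$$\|W-\mathbb EW\|_2\lesssim\sqrt\nu A+\nu V,\qquad \|W-\mathbb EW\|_p\lesssim\sqrt p\,(\sqrt\nu A+\nu V)+p(1+r)B.$$
*If $G$ is even in each variable and vanishes on the axes, then only indices in $S$ contribute to $A$. In particular, $A\le\sqrt s\,V$.*

Every $G$ to which we apply Lemma 2 is even in each variable and vanishes on the axes. For $L\ge1$ and $j\ge0$, define
$$\eta_j=2^je^{-4^j/64},\qquad L_j=\begin{cases}2^j,&2^j\le2L,\\ \eta_j,&2^j>2L.\end{cases}$$
Then $\eta_j\le L_j\le2^j$, $\sum_j\eta_j\lesssim1$, and $\sum_jL_j\le\sum_j\sqrt{2^jL_j}\lesssim L$.

**Lemma 3.**

1. *We have $|b_\tau(x)|\le|x|+1$, $\big|b_\tau(x)-|x|\big|\le2\tau+1$ and $|b_\tau'(x)|\le\mathbf 1\{|x|>\tau\}$.*
2. *Each $d_j$, $j\ge0$, is even, nonnegative and $1$-Lipschitz, with $d_j(0)=0$. Moreover, $\sum_{j\ge0}d_j(u)=|u|$, $\sum_{j\ge1}a_j=b_2$, $d_0\le5$ and $d_0^2\lesssim d_1$.*
3. *For $j\ge1$, we have $|a_j|\lesssim2^j$, $|a_j'|\le1$ and $|a_j''|\lesssim2^{-j}$. The quantity $\|a_j(u+Z)\|_8+\|a_j'(u+Z)\|_8$ is $\lesssim L_j$ for $|u|\le L$, and $\lesssim\eta_j$ for $u=0$. For $|x|\le2^j$, we have $|a_j(x)|\lesssim\eta_j$.*

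### S2.1 Proof of Theorem 2

**Case I: $s\le\nu$.** If $L\le\tau$, the error is at most $sL^2\lesssim sL\sqrt\psi$. Suppose that $L>\tau$.

For $i\in S$, Lemma 3 and the independence of $x_i$ and $y_i$ give $\big\|b_\tau(x_i)b_\tau(y_i)-|\theta_i\mu_i|\big\|_2\lesssim L\tau$. These indices contribute $\lesssim sL\tau$ in total.

The sum over $i\notin S$ has mean zero, and Lemma 2 applies with $A=0$. By the Gaussian Poincaré inequality, $\|b_\tau(Z)\|_2\le\|b_\tau'(Z)\|_2\lesssim e^{-\tau^2/4}$. Hence $V\lesssim Le^{-\tau^2/4}$ and $\nu V\lesssim sL$. The total error in $L^2$ is $\lesssim sL\tau\asymp sL\sqrt\psi$.

**Case II: $s>\nu$.** Here $\varepsilon=\varepsilon(\sigma,L)\asymp\sqrt\psi$. If $L<e^{-\sigma^2}$, then $\varepsilon=L$ and the zero estimator suffices.

Otherwise, $\mathbb E\,a(u+Z)=|u|+g(u)-d_0(u)$. This function vanishes at $0$ and is within $C\varepsilon$ of $|u|$ on $[-L,L]$. Since $\varepsilon\le L$, the bias of $\widehat T$ is $\lesssim sL\varepsilon$. By (2) and $L\ge e^{-\sigma^2}$, we have $V\le e^{C\sigma^2}L$. Lemma 2 bounds the standard deviation by
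$$Ce^{C\sigma^2}L\sqrt{s\nu}\lesssim sL\,e^{C\sigma^2-\ell/2}.$$
By (1), $\varepsilon\gtrsim e^{-2\sigma^2}$. The last display is therefore $\lesssim sL\varepsilon$ when $c_0$ is small enough. ∎

### S2.2 Proof of Theorem 3

We treat the two kinds of blocks separately.

**Proposition 2.** $\big\|\sum_{j,k\ge1}(\widetilde T_{jk}-T_{jk})\big\|_2\lesssim sL\min\{L,\sqrt\lambda\}$.

**Proposition 3.** *For every $k\ge0$,* $\|\widetilde T_{0k}-T_{0k}\|_2\lesssim s\sqrt{2^kL_k\,\psi^*}$.

By symmetry, Proposition 3 also holds for $\widetilde T_{k0}$. Theorem 3 follows from the triangle inequality and $\sum_k\sqrt{2^kL_k}\lesssim L$.

To see that the sum defining $\widetilde T$ is finite, suppose that $2^k\ge\|x\|_\infty\vee\|y\|_\infty$ and $4^k\ge Ct$. For $1\le j\le k$, Lemma 3 gives $|W_{jk}|\vee|W_{kj}|\le C'n2^j\eta_k<1\le w_{jk}$. All block estimators whose larger index is $k$ then vanish. ∎

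## S3 Proofs of Propositions 2 and 3

Let $\nu_*=\sqrt{nt}+rt\ge\nu$. From the definitions and $t\le n$,
$$\min\{1,\lambda\}\asymp\min\{1,\nu_*/s\},\qquad\omega_j\lesssim\nu_*,\qquad\omega_1\asymp\nu_*. \tag{5}$$
For $j,k\ge1$, write $W_{jk}=U_{jk}+N_{jk}$, where $U_{jk}$ is the sum over $S$ and $N_{jk}$ is the sum over its complement. Then $\mathbb EU_{jk}=T_{jk}$ and $\mathbb EN_{jk}=0$. Lemma 3 and the independence of $x$ and $y$ give
$$\|U_{jk}\|_8\lesssim sL_jL_k,\qquad\|N_{jk}\|_8\lesssim n(\eta_jL_k+L_j\eta_k). \tag{6}$$

Apply Lemma 2 to $N_{jk}$ with $j\le k$. Here $A=0$ and $B\lesssim2^{k-j}$. Since one of the two means vanishes at each index,
$$V\lesssim2^k\eta_j+2^j\eta_k\lesssim2^{k-j}e^{-4^j/128}.$$
If $4^j\le128t$, taking $p=16t$ and $C_1$ large gives $\|N_{jk}\|_p\le w_{jk}/e$. By Markov's inequality and symmetry,
$$\mathbb P(|N_{jk}|>w_{jk})\le n^{-16}\qquad\text{whenever }4^{j\wedge k}\le128t. \tag{7}$$

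### S3.1 Proof of Proposition 2

When $|N_{jk}|\le w_{jk}$, the estimator $\widetilde T_{jk}$ lies between $0$ and $U_{jk}$ and within $2w_{jk}$ of $U_{jk}$. Soft thresholding is $1$-Lipschitz, so in general
$$|\widetilde T_{jk}-U_{jk}|\le\min\{|U_{jk}|,2w_{jk}\}+(|N_{jk}|-w_{jk})_+ .$$
The $L^2$ norms of the last term sum to $O(L)$. Indeed, for $4^{j\wedge k}\le128t$ each is at most $n^{-4}\|N_{jk}\|_4$ by (7), and (6) applies. For the remaining pairs, use (6) together with $\sum_{j:\,4^j>128t}\eta_j\lesssim1/n$.

Next, $U=\sum_{j,k\ge1}U_{jk}=\sum_{i\in S}b_2(x_i)b_2(y_i)$ has mean $\sum_{j,k\ge1}T_{jk}$. For this sum $V\lesssim L$, and each summand has standard deviation $\lesssim L$ by the Poincaré inequality. Using the triangle inequality if $s\le\nu$ and Lemma 2 if $s>\nu$, we get
$$L+\|U-\mathbb EU\|_2\lesssim L\min\{s,\sqrt{s\nu}\}\lesssim sL\min\{1,\sqrt\lambda\}.$$
By (6) and symmetry, it remains to bound
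$$\Xi=\sum_{1\le j\le k}\min\{sL_jL_k,\ 2^{k-j}\omega_j\}.$$

**Case 1: $s\le\nu_*$.** Here $\lambda\gtrsim1$. Clearly $\Xi\lesssim sL^2$. Put $\tau^2=128(1+\lambda)$. We claim that $\omega_j\lesssim s\tau^2$ whenever $2^j>\tau$. If $r\ge s$, then $\lambda\ge t$, so $\omega_j=1$. If $r<s$, the claim follows from
$$\sqrt{nt}\,e^{-4^j/128}\le\sqrt{nt}\,e^{-\lambda}\le s,\qquad rt\le s\lambda,\qquad t\lesssim\log(1+\sqrt{nt})\le s\lambda.$$
The terms of $\Xi$ with $2^j\le\tau$ contribute $\lesssim sL\tau$. Those with $2^k>2L$ contribute $\lesssim sL$. The rest contribute at most
$$Cs\tau^2\sum_{\tau<2^j\le2^k\le2L}2^{k-j}\lesssim sL\tau.$$
Thus $\Xi\lesssim sL\min\{L,\sqrt\lambda\}$.

**Case 2: $s>\nu_*$.** By (5), the terms with $2^k\le2L$ contribute $\lesssim L\nu_*$. For the others, bound the minimum by the geometric mean. They contribute at most $C\sqrt{s\nu_*}\sum_kk\sqrt{2^k\eta_k}\lesssim\sqrt{s\nu_*}$. Hence $\Xi\lesssim L\sqrt{s\nu_*}\asymp sL\sqrt\lambda$. Since $\lambda\le1\le L^2$ in this case, the proof is complete. ∎

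### S3.2 Proof of Proposition 3

Write $\Pi=sL_k$ and $\Omega=2^k\nu$. By Lemma 3, $0\le T_{0k}\lesssim\Pi$.

**Part I: the intervals.** We claim that for $|u|,|v|\le L$ and every $\alpha=(\sigma,M)$,
$$|G_\alpha(u,v)-d_0(u)d_k(v)|\le CL_k\varepsilon_\alpha+Q_\alpha(u,v), \tag{8}$$
and that
$$0\le Q_\alpha(u,v)\lesssim L_k\varepsilon_\alpha\qquad\text{if }M\ge L. \tag{9}$$

Let $k\ge1$. Then $d_k(v)\lesssim L_k$, so (8) holds for $|u|\le4M$ by Lemma 1. For $|u|>4M$, use $q(u)\ge1$ and $|g-d_0|\le6+g^2$.

Let $k=0$. Then (8) holds on $[-4M,4M]^2$ because $d_0\le5$ and $\varepsilon_\alpha\le1$. We have $m(u)\ge\min\{u^2,1\}/7$, so $f\ge g^2+d_0^2$. Outside the square, $q(u)+q(v)\ge1$, and the left side of (8) is at most
$$\sqrt{f(u)f(v)}\le\varepsilon_\alpha+\varepsilon_\alpha^{-1}f(u)f(v)\le\varepsilon_\alpha+Q_\alpha(u,v).$$

In both cases, (9) follows because $q\le\varepsilon_\alpha^2$ and $|g|\lesssim1$ on $[-M,M]$.

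Let $\zeta_\alpha=|\widehat G_\alpha-\mathbb E\widehat G_\alpha|+|\widehat Q_\alpha-\mathbb E\widehat Q_\alpha|$. By (1), (2) and Lemmas 1 and 3, both statistics satisfy Lemma 2 with
$$V\vee B\le e^{C\sigma^2}2^k,\qquad A\le e^{C\sigma^2}\sqrt s\,L_k.$$
Taking $p=8$ gives
$$\|\zeta_\alpha\|_8^2\le e^{C\sigma^2}\,\Omega(\Pi+\Omega). \tag{10}$$
Put $\xi_\alpha=(\zeta_\alpha-e^{C_2\sigma^2}\Omega)_+$, so that $\xi_\alpha\le\zeta_\alpha^2/(e^{C_2\sigma^2}\Omega)$. Summing (8) over $S$ shows that $|\widehat G_\alpha-T_{0k}|\le C\Pi\varepsilon_\alpha+|\widehat Q_\alpha|+\zeta_\alpha$. For $C_2$ large we obtain
$$\operatorname{dist}(T_{0k},J_\alpha)\le C\Pi\varepsilon_\alpha+\xi_\alpha,\qquad\|\xi_\alpha\|_4\le e^{-\sigma^2}(\Pi+\Omega). \tag{11}$$
This holds for every $\alpha$, including those with $M<L$.

**Part II: successive projection.** If $z'$ is the projection of $z$ onto an interval $J$, then
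$$|z'-T_{0k}|\le\max\{|z-T_{0k}|,\ \operatorname{dist}(T_{0k},J)\}.$$
Starting from $z=0$ and using (11) with $\sum_\alpha e^{-\sigma^2}\lesssim1$, we get
$$\|\check T_k-T_{0k}\|_4\lesssim\Pi+\Omega. \tag{12}$$

Now fix $\alpha$ with $M\ge L$. Just after the projection onto $J_\alpha$, the error is at most $|J_\alpha|+\operatorname{dist}(T_{0k},J_\alpha)$, where $|J_\alpha|$ is the length. Every later index $\alpha'$ has $\varepsilon_{\alpha'}\le\varepsilon_\alpha$. Hence
$$|\check T_k-T_{0k}|\le|J_\alpha|+C\Pi\varepsilon_\alpha+\sum_{\alpha':\,\varepsilon_{\alpha'}\le\varepsilon_\alpha}\xi_{\alpha'}.$$
By (1),
$$\sum_{\alpha':\,\varepsilon_{\alpha'}\le\varepsilon_\alpha}e^{-\sigma'^2}\le\varepsilon_\alpha\sum_{\alpha'}e^{-\sigma'^2}/\varepsilon_{\alpha'}\lesssim\varepsilon_\alpha .$$
By (9), $|J_\alpha|\lesssim\Pi\varepsilon_\alpha+e^{C_2\sigma^2}\Omega+\xi_\alpha$. Combining these bounds with (11) yields
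$$\|\check T_k-T_{0k}\|_2\lesssim\Pi\varepsilon_\alpha+e^{C_2\sigma^2}\Omega\qquad\text{whenever }M\ge L. \tag{13}$$

**Part III: screening.** Let $w=w_{1k'}$ and $\mathcal E=\{W_{1k'}>2w\}$. By (5), $w\asymp2^k\nu_*\ge\Omega$. Note also that $L_1=2$ and $L_{k'}\asymp L_k$. Markov's inequality, (6) and (7) give
$$\mathbb P(\mathcal E)^{1/4}\le\frac{\|U_{1k'}\|_4}w+\frac{\|N_{1k'}\|_8}w\,\mathbb P(|N_{1k'}|>w)^{1/8}\lesssim\frac\Pi\Omega .$$
Together with (12) and $\mathbb P(\mathcal E)\le1$, this implies
$$\|\widetilde T_{0k}-T_{0k}\|_2\le T_{0k}+\|\check T_k-T_{0k}\|_4\,\mathbb P(\mathcal E)^{1/4}\lesssim\Pi. \tag{14}$$
If $s\le\nu_*$, then $\psi^*\gtrsim1$ by (5), and (14) proves the proposition.

Suppose that $s>\nu_*$. By (5) and (1),
$$\nu_*\lesssim s\psi^*,\qquad\sqrt{s\nu}\lesssim se^{-\ell/2}\lesssim s\ell^{-2}\lesssim s\psi. \tag{15}$$
The Cauchy–Schwarz inequality over $S$ and $d_0^2\lesssim d_1$ give $T_{0k}^2\lesssim\Pi\,T_{1k'}$. Outside $\mathcal E$ we have $T_{1k'}\le2w+|W_{1k'}-T_{1k'}|$. By Lemma 2, $\|W_{1k'}-T_{1k'}\|_2\lesssim2^k\sqrt{s\nu}$. Therefore
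$$T_{0k}^2\,\mathbb P(\mathcal E^c)\lesssim\Pi\,2^k(\nu_*+\sqrt{s\nu})\lesssim s^22^kL_k\psi^*. \tag{16}$$

In (13), choose $\sigma=\lceil\sqrt{c\ell}\,\rceil$ with $c=1/(4C_2)\le1$, which is allowed because $\ell\le t$. Take $M=\lceil L\rceil$ if $L\le\sigma$, and $M=\infty$ otherwise. Then $\varepsilon_\alpha\asymp\sqrt\psi$, and (15) gives $e^{C_2\sigma^2}\nu\lesssim e^{\ell/2}\nu\lesssim s\psi$. From (13) and (16),
$$\|\widetilde T_{0k}-T_{0k}\|_2\lesssim s\sqrt{2^kL_k\psi^*}+2^ks\psi.$$
By (14), the last term may be replaced by $\min\{2^ks\psi,\,sL_k\}\le s\sqrt{2^kL_k\psi}$. ∎

## S4 Proofs of the Technical Lemmas

**Proof of Lemma 1.** By Lemma 3, whose proof does not use this lemma, $d_0$ is even, bounded and $1$-Lipschitz, with $d_0(0)=0$.

For $M=\infty$, let $q=0$, and let $p_\sigma$ be the probability density proportional to $\{\sin(\sigma u/4)/u\}^4$. It has exponential type $\sigma$ and first absolute moment $\lesssim1/\sigma$. The function $g=d_0*p_\sigma-(d_0*p_\sigma)(0)$ has the required properties.

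For finite $M$, set
$$K=\Big\lceil\frac{\sigma^2}{\log(1+\sigma/M)}\Big\rceil,\qquad\kappa=\frac\sigma{4K},\qquad h=\sin(4\kappa M).$$
Then $M/K\le\varepsilon(\sigma,M)$. Also $K\ge\sigma M$, so $4\kappa M\le1$. The range of $M$ gives $\log2\le\log(1+\sigma/M)\le2\sigma^2$, whence
$$K\log(1+\sigma/M)\le3\sigma^2,\qquad\frac1{4\kappa M}=\frac K{\sigma M}\le\frac{5\sigma}M. \tag{17}$$

We use two classical facts (DeVore and Lorentz, 1993). By Jackson's theorem, a $1$-Lipschitz function on $[-1,1]$ is uniformly within $C/K$ of a polynomial of degree at most $K$. By Chebyshev's growth inequality, such a polynomial satisfies $|P(z)|\le(2|z|)^K\max_{[-1,1]}|P|$ for real $|z|\ge1$.

The even function $z\mapsto d_0(\kappa^{-1}\arcsin(hz))$ is $8M$-Lipschitz on $[-1,1]$ and vanishes at $0$. It is therefore within $CM/K$ of an even polynomial $P$ of degree at most $K$ with $P(0)=0$. Define
$$g(u)=P\Big(\frac{\sin\kappa u}h\Big),\qquad q(u)=\Big\{\frac{7m(\kappa u)}{(4\kappa M)^2}\Big\}^K.$$
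Both have type at most $K\kappa\le\sigma$, and property 1 holds by construction.

The bounds $\min\{u^2,1\}/7\le m(u)\le\min\{u^2/6,2\}$ give property 2. They also give $q\le13^{-K}\le K^{-2}$ on $[-M,M]$. This proves property 3, since $1/K\le\varepsilon(\sigma,M)$ for $M\ge1$.

Finally, $\max_{[-1,1]}|P|\lesssim1$ and $h\ge2\kappa M$. By (17), $\|g\|_\infty\lesssim(20\sigma/M)^K$ and $\|q\|_\infty\le(20\sigma/M)^{2K}$, and both are at most $e^{C\sigma^2}$. ∎

**Proof of Lemma 2.** Let $\Gamma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, so that $\|\Gamma\|_{\rm op}\le1+r\le\nu$. Write $(x,y)=(\theta,\mu)+\Gamma^{1/2}\mathbf Z$ with $\mathbf Z\sim N(0,I_{2n})$, and $W=\Phi(\mathbf Z)$. With $X_i=\partial_1F(x_i,y_i)$ and $Y_i=\partial_2F(x_i,y_i)$,
$$|\nabla\Phi|^2=\sum_{i,j\in\mathcal I}\big(\Sigma_{1,ij}X_iX_j+\Sigma_{2,ij}Y_iY_j\big).$$
Let $c^i_{kl}$ be the coefficients of $X_i$ in the orthonormal Hermite basis in $(x_i-\theta_i,y_i-\mu_i)$, and put $\rho_{ij}=|\Sigma_{1,ij}|\vee|\Sigma_{2,ij}|$. Since $x$ and $y$ are independent,
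$$|\operatorname{Cov}(X_i,X_j)|=\Big|\sum_{(k,l)\ne(0,0)}c^i_{kl}c^j_{kl}\,\Sigma_{1,ij}^k\Sigma_{2,ij}^l\Big|\le\rho_{ij}V^2.$$
The same bound holds for the $Y_i$. We also have $(\mathbb EX_i,\mathbb EY_i)=\nabla G(\theta_i,\mu_i)$ and $\sum_{i,j}\rho_{ij}^2\le n+2r^2\le2\nu^2$. Consequently,
$$\mathbb E|\nabla\Phi|^2\le\nu A^2+4\nu^2V^2.$$

The Gaussian $L^p$ Poincaré inequality (Pisier, 1986) states that $\|\Phi-\mathbb E\Phi\|_p\le C\sqrt p\,\big\||\nabla\Phi|\big\|_p$ for integrable, locally Lipschitz $\Phi$ and $p\ge2$. The case $p=2$ gives the first claim.

For the second, we apply the inequality twice, as in Adamczak and Wolff (2015). The Hessian of $\Phi$ has operator norm at most $(1+r)B$, so $|\nabla\Phi|$ is $(1+r)B$-Lipschitz. Hence
$$\big\||\nabla\Phi|\big\|_p\le\mathbb E|\nabla\Phi|+C\sqrt p\,(1+r)B,$$
which yields the second claim.

For the last statement, $\partial_1G(0,v)=0$ by evenness, and $\partial_2G(0,v)=0$ because $G(0,\cdot)=0$. The other axis is symmetric. Jensen's inequality gives $|\nabla G(\theta_i,\mu_i)|\le V$. ∎

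**Proof of Lemma 3.** Part 1 follows from $(|x|-2\tau)_+\le\tau b(x/\tau)\le|x|$ and the properties of $b'$. The same inequalities and $\mathbb E|u+Z|\ge|u|$ give $d_0\le5$.

For $j\ge1$, put $h_j(x)=2^jb(x/2^j)-2^{j+1}b(x/2^{j+1})$, so that $a_j=h_j-\mathbb Eh_j(Z)$. By convexity, on $[0,\infty)$ the derivative $h_j'$ takes values in $[0,1]$ and is supported in $[2^j,2^{j+2}]$. Hence $0\le h_j\le3\cdot2^j\,\mathbf 1\{|x|>2^j\}$, and $|h_j''|\lesssim2^{-j}$. Since $\mathbb P(|u+Z|>2^j)\le2e^{-4^j/8}$ for $|u|\le2^{j-1}$, part 3 follows.

If $h$ is smooth and even with $0\le h'\le1$ on $[0,\infty)$, then for $u\ge0$,
$$\frac d{du}\mathbb E\,h(u+Z)=\int_0^\infty h'(x)\{\phi(x-u)-\phi(x+u)\}\,dx\in[0,1].$$
Apply this to each $h_j$ and to $2b(\cdot/2)$. It shows that every $d_j$, including $d_0$, is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Evenness and $d_j(0)=0$ are immediate, so $d_j\ge0$. The two series in part 2 telescope.

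Finally, for $h=h_1$ and $0\le u\le1$, the integral is at least $cu$. Indeed, $h_1'$ is not identically zero, and $\phi(x-u)-\phi(x+u)\gtrsim u$ for $x\in[2,8]$. Thus $d_1(u)\gtrsim\min\{u^2,1\}\gtrsim d_0(u)^2$. ∎
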